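# Solving globally monotone tensor complementarity problems in matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract** A dense tensor of order $m$ and dimension $n$ has $n^m$ entries, and cutting-plane methods need about $n^{m+1}$ operations to solve the associated monotone complementarity problem to high accuracy. Fix $m\ge4$. Suppose that the map is monotone on all of $\mathbb R^n$ and that a solution exists in a ball of known radius. We give a randomized algorithm whose cost, in real arithmetic and up to logarithmic factors, is that of one change of basis of the tensor. With known matrix multiplication algorithms, the cost is at most $n^{m+0.2}$ times a polylogarithmic function of the data and the accuracy. If the matrix multiplication exponent is two, it is almost linear in the input size. No symmetry, strong monotonicity or nondegeneracy is assumed. The proof shows that a globally monotone tensor induces a norm in which its nonlinear part is bounded independently of the dimension.

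**Keywords** tensor complementarity problem, monotone, arithmetic complexity, randomized algorithm, matrix multiplication

**MSC(2020)** 90C33, 90C60, 65K15

## 1 Introduction

The tensor complementarity problem (TCP) asks for $x\ge0$ such that $\mathcal Ax^{m-1}+q$ is nonnegative and orthogonal to $x$. It extends the linear complementarity problem (LCP) to homogeneous polynomial maps. Its theory began with [5, 23], and its algorithms are surveyed in [21]. Zhang, Sun and Luan [24] introduced monotone TCPs, gave a condition for their solvability, and proposed a smoothing Newton method. They asked how the tensor structure can be used to obtain better methods than those for general nonlinear problems, especially at large scale. Their analysis concerns convergence and gives no operation count.

For dense data, one evaluation of the map already costs about $n^m$ operations. Cutting-plane methods apply to all monotone problems [19], but even the best of them use on the order of $n$ evaluations per digit of accuracy [17]. To our knowledge, the resulting bound of about $n^{m+1}$ is the best published one for our class of problems. Interior-point methods take about $\sqrt n$ iterations per digit under additional smoothness conditions [2, 20], which corresponds to $n^{m+1/2}$ operations. A similar iteration bound was recently proved for a smoothing Newton method for linear conic programs [9]. The bounds for high-order methods depend on Lipschitz constants and on a power of the accuracy [25]. In the symmetric case, Slot, Steurer and Wiedmer [22] proved that convex polynomial programs can be solved in polynomial time by the ellipsoid method.

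We show that the TCP can be solved at essentially the cost of rewriting the tensor in a new basis. Throughout, the order $m\ge4$ is fixed and the map is monotone on all of $\mathbb R^n$. The contributions are as follows.

- We prove that a globally monotone polynomial map induces a norm in which its nonlinear part is bounded by a constant depending only on $m$. In the strongly monotone case, to which regularization reduces the problem, a basis adapted to this norm can be computed in nearly linear time.
- We reduce the error by half with a number of subproblems that is independent of $n$. Each subproblem is solved by updating one coordinate at a time, so that a step reads only one slice of the tensor.
- Suppose that the coefficients are at most $\Gamma$ in absolute value and that a solution of norm at most $R$ exists. Put $L=\log(4n\Gamma R/\varepsilon)$. With probability at least $2/3$, we find a point with residual at most $\varepsilon$ using $O(L)$ changes of basis and $O(n^mL^4)$ other real operations (Theorem 5.3). The total is $O(n^{m+0.2}L^4)$, whereas reading the input takes $\Omega(n^m)$.

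Our monotonicity hypothesis is stronger than the one in [24], which concerns only $\mathbb R^n_+$. It covers Examples 6.1, 6.3 and 6.4 of that paper, but not Example 6.2. It is also what the nonsingularity argument of [24, Theorem 4.2] uses. That argument needs a positive semidefinite Jacobian at smoothed points, which fill a neighborhood of the origin, and by homogeneity this means monotonicity on $\mathbb R^n$.

The closest models for our result are the algorithms running in matrix multiplication time for linear programming [6] and $\ell_p$ regression [1]. We take the sampling probabilities from [6] and the use of a polynomial potential from [1]. Our choice of basis resembles the Lewis weight iteration [7]. The arguments in Section 3 are finite versions of classical ones for Banach spaces with a separating polynomial [10]. Our game is a form of the Fitzpatrick function [12], and bounding a double-oracle method by the length of a threshold pattern is an idea of [3].

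Section 2 fixes the notation and quotes three known results. Section 3 studies the induced norm. Section 4 presents the algorithm, and Section 5 bounds its cost. Section 6 concludes.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $e$ for the all-ones vector, $e_j$ for the unit vectors and $\xi$ for a standard Gaussian vector in $\mathbb R^n$. The order $m\ge4$ is fixed. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on $m$, unless a subscript shows a further dependence.

Let $F:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $m-1$, given by its dense coefficient tensors. The problem NCP$(F)$ is to find $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0 .$$
Equivalently, $0\in F(x)+\mathcal N(x)$, where $\mathcal N$ is the normal cone map of $\mathbb R^n_+$. The TCP is the case $F(x)=\mathcal Ax^{m-1}+q$. Put
$$D_F(x,y)=\langle F(x)-F(y),x-y\rangle .$$

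**Definition 2.1.** The map $F$ is *globally monotone* if $D_F(x,y)\ge0$ for all $x,y\in\mathbb R^n$. A point $x\ge0$ is an *$\varepsilon$-solution* of NCP$(F)$ if $|\min\{x,F(x)\}|\le\varepsilon$.

For a TCP, global monotonicity means that $\mathcal A$ is strictly positive semidefinite on $\mathbb R^n$ in the terminology of [24]. The relevant orders are then even.

We count arithmetic operations, comparisons and square roots on real numbers, and uniform random draws from $[0,1]$. Let $\mathsf M(n)$ be the cost of multiplying an $n\times n$ matrix by an $n\times n^{m-1}$ matrix. A change of basis of a tensor of order at most $m$ consists of at most $m$ such products. An $n\times n$ linear system can be solved in $O(n^{2.38})$ operations [4, 8].

**Lemma 2.2** [16, Chapter 3]. *For every norm, every centered Gaussian vector $\zeta$ and every $l\ge1$, we have $\mathbb E\|\zeta\|^l\le C_l(\mathbb E\|\zeta\|)^l$.*

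We also use two consequences of Jensen's inequality. Adding an independent centered vector does not decrease $\mathbb E\|\cdot\|^l$. Moreover, a uniform sign vector $\sigma$ satisfies $\mathbb E\|\sigma\|^l\le C_l\mathbb E\|\xi\|^l$.

**Lemma 2.3** (Multiplicative weights [13]). *Let $u(P,Q)$ be affine in each argument and bounded in absolute value by $b$ on a product of convex sets. Suppose that, for every $Q\in\operatorname{conv}\{Q_1,\dots,Q_t\}$, an oracle returns $P$ with $u(P,Q)\le v$. For $0<\theta\le b$, one can make $O(b^2\theta^{-2}\log 2t)$ calls whose average answer $\bar P$ satisfies $u(\bar P,Q_s)\le v+\theta$ for all $s\le t$.*

**Lemma 2.4** [14]. *Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric. Suppose that $z>0$ and $w=Mz+b>0$ are given, with $|z\circ w-\mu e|\le\mu/10$ for $\mu=\langle z,w\rangle/n$. Then $O(\sqrt n\log(2+n\mu/\eta))$ linear systems of order $n$ suffice to find $z'>0$ with $w'=Mz'+b>0$ and $\langle z',w'\rangle\le\eta$.*

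## 3 The norm induced by a globally monotone tensor

**Definition 3.1.** A polynomial map $G$ of degree at most $m-1$ is *reduced* if it is globally monotone, $G(0)=0$, and its Jacobian $JG(0)$ is symmetric.

If $F$ is globally monotone and $K$ is the skew-symmetric part of $JF(x)$, then
$$F(x+h)=F(x)+Kh+G(h)\tag{3.1}$$
with $G$ reduced. For a reduced map, write
$$\langle G(h),u\rangle=\sum_{l=2}^mT_l[u,h,\dots,h],\qquad \psi(h)=\langle G(h),h\rangle\ge0,$$
where the $l$-linear form $T_l$ is symmetric in its last $l-1$ arguments. In (3.1), $\psi(h)=D_F(x+h,x)$. The scalar polynomial $\psi$ need not be convex, but it controls the whole map.

**Lemma 3.2.** *If $G$ is reduced, then for all $h_1,\dots,h_l$,*
$$|T_l[h_1,\dots,h_l]|\le C\sum_{i=1}^l\psi(h_i).$$

*Proof.* Let $H$ have columns $h_1,\dots,h_l$. The map $t\mapsto H^{\mathrm T}G(Ht)$ is reduced, so we may assume that $n=l$ and $h_i=e_i$. The reduced maps on $\mathbb R^l$ form a closed cone in a space whose dimension depends only on $m$. By compactness, it suffices to show that $\psi(e_1)=\dots=\psi(e_l)=0$ implies $G=0$.

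The polynomial $s\mapsto G_i(se_i)$ is nondecreasing and vanishes at $0$ and $1$, so it vanishes identically. Hence the symmetric positive semidefinite matrix $JG(0)$ has zero diagonal and is zero. For $i\ne j$ and fixed $s$,
$$0\le D_G(se_i,te_j)=-tG_j(se_i)-sG_i(te_j)=-tG_j(se_i)+o(t)\qquad(t\to0).$$
Since $t$ can have either sign, $G(se_i)=0$ for all $s$. Thus $\langle G(y),y-se_i\rangle\ge0$ for all $y$ and all real $s$, which gives $G_i(y)=0$. □

**Example 3.3.** The map $G(x)=(2x_1x_2,-x_1^2)$ of [24, Example 3.2] is monotone on $\mathbb R^2_+$. Its polynomial $\psi=x_1^2x_2$ vanishes on both axes, although $G\ne0$. Hence monotonicity on the orthant is not enough for Lemma 3.2.

For the rest of this section, $G$ is reduced and $\psi(h)\ge\lambda|h|^2$ for some $\lambda>0$. Let $\|\cdot\|$ be the norm with unit ball
$$\operatorname{conv}\{\pm h:\ \psi(h)\le1\},$$
and let $\|\cdot\|_*$ be its dual. We never need to evaluate these norms.

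**Lemma 3.4.** *The following statements hold.*

(a) $|T_l[h_1,\dots,h_l]|\le C\prod_i\|h_i\|$. *Hence, for $\|v\|\le\kappa$, all derivatives of $\psi$ at $v$ have norm at most $C_\kappa$, and $\|G(v)\|_*+\|\nabla\psi(v)\|_*\le C_\kappa\|v\|$.*

(b) $\|h\|\le C(\psi(h)^{1/2}+\psi(h)^{1/m})$.

(c) $\|\nabla\psi(v)\|_*\le C(1+\psi(v))$.

(d) $\psi(\sum_i\alpha_ih_i)\le C\sum_i\alpha_i\psi(h_i)$ *for every convex combination.*

*Proof.* Parts (a), (c) and (d) follow from Lemma 3.2 by multilinear expansion. For (b), let $s=\|h\|>0$. The vector $2h/s$ lies outside the unit ball, so Lemma 3.2 gives
$$1<\psi(2h/s)\le C(s^{-2}+s^{-m})\psi(h).\qquad\square$$

**Lemma 3.5.** *Let $U$ be an $l$-linear form of norm at most one, with $l\ge2$. For all vectors $z_j$ and independent uniform signs $\sigma_j$,*
$$\sum_j|U[z_j,\dots,z_j]|\le\mathbb E\Big\|\sum_j\sigma_jz_j\Big\|^l .$$

*Proof.* Take independent uniform sign vectors $\sigma^1,\dots,\sigma^{l-1}$. Put $\sigma^l_j=s_j\prod_{i<l}\sigma^i_j$, where $s_j\in\{\pm1\}$ is the sign of $U[z_j,\dots,z_j]$. The left side equals $\mathbb E\,U[\sum_j\sigma^1_jz_j,\dots,\sum_j\sigma_j^lz_j]$. Each $\sigma^i$ is uniform, so Hölder's inequality applies. □

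The next theorem finds an ellipsoid that contains the unit ball up to a logarithmic factor, and whose typical points have bounded norm.

**Theorem 3.6.** *Let $\tau_0=\mathbb E\psi(\xi/\sqrt{n\lambda})$. In $O(n^m\log(2+\tau_0))$ operations, one can compute a nonsingular matrix $B$ and a number $\Lambda\ge1$ such that $\Lambda^2=O(\log(2+\tau_0))$, $(BB^{\mathrm T})^{-1}\succeq\lambda I$, and*
$$\mathbb E\psi(B\xi/\sqrt n)\le1,\qquad |B^{-1}h|\le\Lambda\|h\|\quad\text{for all }h.\tag{3.2}$$

*Proof.* Start with $W_0=n\lambda I$. Given $W_j$, let $\zeta_j$ be a centered Gaussian vector with covariance $\Sigma_j=W_j^{-1}$. Let $S_j\succeq0$ be the symmetric part of $\mathbb E\,JG(\zeta_j)$, and put
$$\tau_j=\operatorname{tr}(\Sigma_jS_j),\qquad W_{j+1}=W_j+\frac{2n}{\tau_j}S_j .$$
Gaussian integration by parts gives $\tau_j=\mathbb E\psi(\zeta_j)>0$. By Wick's formula, $S_j$ is obtained by contracting pairs of indices of the $T_l$ with $\Sigma_j$. Hence one iteration costs $O(n^m)$. Since $(2n/\tau_j)S_j\preceq W_{j+1}$,
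$$\operatorname{tr}\big((\Sigma_j-\Sigma_{j+1})S_j\big)\ge\tau_j/2.\tag{3.3}$$

We claim that there is $k=k(m)$ such that, for each $i$, some $j\in[i,i+k)$ has $\tau_j\le\tau_i/2$. The recursion is unchanged when $G$ is multiplied by a positive constant. For this claim, we may therefore take $i=0$ and $\tau_0=1$, and use the norm of the rescaled map.

Lemmas 3.4(b) and 2.2 give $\mathbb E\|\zeta_0\|^l\le C$ for $l\le m$. The same bound holds for every centered Gaussian vector with covariance at most $\Sigma_0$. Let $z_0,\dots,z_{k-1}$ be independent centered Gaussian vectors with covariances $\Sigma_j-\Sigma_{j+1}\succeq0$. Their sum has covariance at most $\Sigma_0$, and changing their signs preserves their joint law. Lemma 3.5 therefore gives
$$\sum_{j<k}\mathbb E\psi(z_j)\le C .$$
Choose $j$ with $\mathbb E\psi(z_j)\le C/k$. Then $\mathbb E\|z_j\|^2\le Ck^{-2/m}$ by Lemmas 3.4(b) and 2.2. Taking $\zeta_j$ independent of $z_j$, we obtain from (3.3) and Lemma 3.4(a) that
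$$\tau_j/2\le\mathbb E\langle z_j,JG(\zeta_j)z_j\rangle\le Ck^{-2/m}.$$
This proves the claim for large $k$.

Return to the original scale, and let $J$ be the first index with $\tau_J\le1$. By the claim, $J=O(\log(2+\tau_0))$. If $\psi(h)\le1$ and $j<J$, then Lemma 3.2 gives $\langle h,S_jh\rangle\le C(1+\tau_j)\le2C\tau_j$. Also $\langle h,W_0h\rangle\le n$. Hence $\langle h,W_Jh\rangle\le Cn(1+J)$, and by convexity this holds on the whole unit ball. Take $BB^{\mathrm T}=nW_J^{-1}$ and $\Lambda^2=C(1+J)$. □

The last result of this section will stop the outer loop. For triples $P=(x,a,c)$ and $Q=(y,g,d)$ in $\mathbb R^n\times\mathbb R^n\times\mathbb R$, define
$$[P,Q]=c-d+\langle g,x\rangle-\langle a,y\rangle,\qquad \|P\|=\max\{\|x\|,\|a\|_*,|c|\}.$$

**Theorem 3.7.** *Suppose that the triples $P_t,Q_t$, $1\le t\le t_0$, have norm at most $\kappa$, and that for some $\theta>0$,*
$$[P_s,Q_t]-[P_t,Q_s]\ge\theta\qquad\text{whenever }s<t .$$
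*Then $t_0$ is bounded in terms of $m$, $\kappa$ and $\theta$ alone.*

*Proof.* The left side equals
$$(c_s+d_s-c_t-d_t)+\big(\langle g_t,x_s\rangle-\langle g_s,x_t\rangle\big)+\big(\langle a_t,y_s\rangle-\langle a_s,y_t\rangle\big).$$
By the pigeonhole principle, we may pass to a subsequence on which the first bracket is at most $\theta/3$. For each pair $s<t$, one of the other two brackets is then at least $\theta/3$. Color the pair by this bracket and by the interval of a fixed grid of mesh $\theta/6$ that contains its first term.

Fix an integer $b$. If $t_0$ is large enough in terms of $b$, $\kappa$ and $\theta$, Ramsey's theorem gives $2^{b+1}-1$ indices whose pairs all have the same color. We obtain vectors with $\|z_s\|,\|f_t\|_*\le\kappa$ and a number $\alpha$ such that
$$\langle f_t,z_s\rangle\ge\alpha+\theta/12\quad(s<t),\qquad \langle f_t,z_s\rangle\le\alpha-\theta/12\quad(s>t).$$

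Arrange these indices as a complete binary search tree. Follow a uniformly random path through internal nodes $s_1,\dots,s_b$ to a leaf $t$. Put $\sigma_i=1$ if the path turns right at $s_i$, and $\sigma_i=-1$ otherwise. Then $\sigma_i(\langle f_t,z_{s_i}\rangle-\alpha)\ge\theta/12$. Hence $Y=b^{-1}\sum_i\sigma_iz_{s_i}$ satisfies
$$\kappa\,\mathbb E\|Y\|\ge\mathbb E\langle f_t,Y\rangle\ge\theta/12 .$$
The node $s_i$ depends only on the earlier signs. So the partial sums of $Y$ form a martingale, with norms at most $\kappa$ and increments of norm at most $\kappa/b$. Taylor's formula and Lemma 3.4(a) give $\mathbb E\psi(Y)\le C_\kappa/b$. By Lemma 3.4(b), $\mathbb E\|Y\|\le C_\kappa b^{-1/m}$, which is a contradiction for large $b$. □

## 4 A randomized algorithm for TCPs

Each phase of the algorithm treats an inclusion $0\in A(h)+G(h)$. The operator $A$ contains the constraints, the constant term and the skew-symmetric linear term.

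**Assumption 4.1.** The set-valued map $A$ is monotone. The map $G$ is reduced, and $\psi$ dominates a positive multiple of $|h|^2$. There is a point $h^*$ with $-G(h^*)\in A(h^*)$ and $\psi(h^*)\le\beta\le1$. Finally, (3.2) holds with $B=I$.

Under this assumption,
$$\mathbb E\|\xi\|^l\le Cn^{l/2}\ \ (l\le m),\qquad \|h\|\le C\sqrt n\,|h|,\qquad |u|\le C\sqrt n\,\|u\|_*,\qquad \|u\|_*\le\Lambda|u|.\tag{4.1}$$
The first bound follows from Lemmas 3.4(b) and 2.2. The second follows by conditioning on the component of $\xi$ along $h$. The last two follow by duality.

We consider a game with payoff $[P,Q]$ and strategy sets
$$\mathcal P=\operatorname{conv}\{(z,a,\langle a,z\rangle):a\in A(z)\},\qquad \mathcal Q=\operatorname{conv}\{(z,G(z),\psi(z)):\psi(z)\le1\}.$$
The set $\mathcal Q$ has norm at most $C$. By monotonicity, every $(x,a,c)\in\mathcal P$ and $(y,g,d)\in\mathcal Q$ satisfy
$$c\ge\langle a,x\rangle,\qquad d\ge\langle g,y\rangle.\tag{4.2}$$

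The first player will use one coordinate at a time. For $r\ne0$, put
$$p_j=\frac12\Big(\frac{r_j^2}{|r|^2}+\frac1n\Big),$$
and let $\hat r=(r_j/p_j)e_j$ with probability $p_j$. For $r=0$, put $\hat r=0$. Clearly $\mathbb E\hat r=r$.

**Lemma 4.2.** *Let Assumption 4.1 hold. Let $\Theta\ge n$, $\gamma=1/(\Theta(1+|r|))$ and $\|v\|\le\kappa$. Then each of*
$$\|\gamma r\|^2,\qquad \mathbb E\langle\nabla\psi(v),\gamma\hat r\rangle^2,\qquad \mathbb E\big|\psi(v+\gamma\hat r)-\psi(v)-\langle\nabla\psi(v),\gamma\hat r\rangle\big|$$
*is at most $C_\kappa n/\Theta^2$.*

*Proof.* We have $r_j^2/p_j\le2|r|^2$ and $|r_j|/p_j\le\sqrt n\,|r|$. The first two bounds now follow from (4.1) and Lemma 3.4(a). For $l\ge2$, Lemma 3.5 and (4.1) give $\sum_j|\partial_j^l\psi(v)|\le C_\kappa n^{l/2}$. By Taylor's formula, the third quantity is at most
$$\sum_{l=2}^m2\Theta^{-l}n^{(l-2)/2}\sum_j|\partial_j^l\psi(v)|\le C_\kappa\sum_{l=2}^m\frac{n^{l-1}}{\Theta^l}\le\frac{C_\kappa n}{\Theta^2}.\qquad\square$$

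---

**Algorithm 1** A response to $Q=(y,g,d)\in\mathcal Q$

Given parameters $\kappa_0$, $\Theta$ and $N$, set $v_0=0$, $t_0=0$ and $i=0$.

**while** $t_i<1$ **do**

1. If $i=N$ or $\psi(v_i)>\kappa_0$, report failure.
2. Find $r_i$ and $\eta_i$ with $|\eta_i|\le1/N$ such that
$$-g-u_i\in A(y+r_i),\qquad u_i=\nabla\psi(v_i)+\Lambda^{-2}r_i+\eta_i.\tag{4.3}$$
3. Put $\gamma_i=1/(\Theta(1+|r_i|))$, draw $\hat r_i$, and set $v_{i+1}=v_i+\gamma_i\hat r_i$ and $t_{i+1}=t_i+\gamma_i$. Increase $i$ by one.

**end while**

Let $J$ be the final index, and let $j^*\le J$ maximize $\psi(v_j)$. Return the average $P\in\mathcal P$ of the triples associated with $(y+r_i,-g-u_i)$, $i<J$, using the weights $\gamma_i(1+\mathbf 1_{i<j^*})/(t_J+t_{j^*})$.

---

We assume for now that step 2 can be carried out. In our application it is an LCP.

**Theorem 4.3.** *There are constants $\kappa_0$ and $\kappa$, depending only on $m$, with the following property. Let Assumption 4.1 hold, and let $\delta,\pi\in(0,1)$. For suitable $\Theta$ and $N=O(n\Lambda^2/(\pi\delta^2))$, with probability at least $1-\pi$, Algorithm 1 returns $P$ such that $\|P\|\le\kappa$ and*
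$$[P,Q]\ge-\delta\quad\Longrightarrow\quad D_G(y,h^*)\le\kappa\delta^{1/m}.\tag{4.4}$$

*Proof.* The constant $\kappa_0$ is fixed in Step 2, independently of Step 1. Take $\Theta\ge n/\delta$ and $N=\lceil\Theta(3+\Lambda\sqrt{2\kappa_0})\rceil$. Throughout, $t_j\le2$. Define
$$\bar v_j=\sum_{i<j}\gamma_ir_i,\qquad w_j=v_j-\bar v_j,\qquad Z_j=\psi(v_j)-\sum_{i<j}\gamma_i\langle\nabla\psi(v_i),r_i\rangle .$$

*Step 1: the sampling errors are small.* Stop the process when the algorithm halts or when $\psi(w_j)>\delta$ for the first time. Before that time, $v_i$ and $w_i$ have bounded norms.

By Lemma 4.2, $Z_j$ is the sum of a martingale and a remainder. The total variance of the martingale is $O(Nn/\Theta^2)$. The expected sum of the absolute increments of the remainder obeys the same bound.

Next put $w'=w_i-\gamma_ir_i$. Lemma 4.2 at $w'$, followed by Taylor's formula between $w'$ and $w_i$, bounds the conditional expectation:
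$$\mathbb E_i\psi(w_{i+1})\le\psi(w')+\gamma_i\langle\nabla\psi(w'),r_i\rangle+Cn/\Theta^2\le\psi(w_i)+Cn/\Theta^2 .$$
By the inequalities of Doob and Markov, outside an event of probability $O(Nn/(\Theta\delta)^2)$ we have
$$|Z_j|\le\delta,\qquad \psi(w_j)\le\delta\tag{4.5}$$
up to and including the halting index. Choose $\Theta=\lceil Cn\Lambda/(\pi\delta^2)\rceil$ with $C$ large. The exceptional probability is then at most $\pi$. From now on, assume (4.5).

*Step 2: the iterates are bounded.* Put
$$\bar y=y-h^*,\qquad \bar g=g-G(h^*),$$
$$U_j=\sum_{i<j}\gamma_iu_i,\qquad H_j=\sum_{i<j}\gamma_i\langle u_i,r_i\rangle,\qquad V_j=\Lambda^{-2}\sum_{i<j}\gamma_i|r_i|^2.$$
Both $\|\bar y\|$ and $\|\bar g\|_*$ are at most $C$. Monotonicity of $A$ and (4.3) give $\langle\bar g+u_i,\bar y+r_i\rangle\le0$. Summing with weights $\gamma_i$, we get
$$H_j+\langle\bar g,\bar v_j\rangle+\langle U_j,\bar y\rangle+t_j\langle\bar g,\bar y\rangle\le0.\tag{4.6}$$
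We have $\sum_i\gamma_i|r_i||\eta_i|\le1/\Theta\le\delta$, $\|\eta_i\|_*\le\Lambda/N\le\delta$ and $\Lambda^{-2}\|\bar v_j\|_*\le\|\bar v_j\|$. Hence
$$|H_j-\psi(v_j)-V_j|\le2\delta,\qquad \|U_j\|_*\le\sum_{i<j}\gamma_i\|\nabla\psi(v_i)\|_*+\|\bar v_j\|+2\delta.\tag{4.7}$$
Also $\|\bar v_j\|\le\|v_j\|+1\le C(1+\psi(v_j))^{1/2}$. Substitute these bounds in (4.6), use Lemma 3.4(c), and absorb the square root. This gives
$$\psi(v_j)+V_j\le C+C\sum_{i<j}\gamma_i\psi(v_i),$$
where $C$ does not depend on $\kappa_0$. By the discrete Gronwall inequality, $\psi(v_j)+V_j$ is at most a constant, which we take as $\kappa_0$. Moreover,
$$j/\Theta=\sum_{i<j}\gamma_i(1+|r_i|)\le t_j+\Lambda\sqrt{t_jV_j}\le2+\Lambda\sqrt{2\kappa_0},$$
so $j<N$. Thus the algorithm does not fail.

Let $t=t_J+t_{j^*}\in[1,4]$, $\bar u=(U_J+U_{j^*})/t$ and $\bar H=(H_J+H_{j^*})/t$. The output $P=(x,a,c)$ is
$$x=y+(\bar v_J+\bar v_{j^*})/t,\qquad a=-g-\bar u,\qquad c=-\langle g,x\rangle-\langle\bar u,y\rangle-\bar H .$$
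Hence $\|P\|\le C$.

*Step 3: the implication (4.4).* The last formulas give
$$[P,Q]=-\bar H-(d-\langle g,y\rangle).$$
Suppose that $[P,Q]\ge-\delta$. By (4.2), $\bar H\le\delta$. By (4.7), $t\bar H\ge\psi(v_{j^*})-4\delta$. Therefore
$$\max_j\psi(v_j)\le8\delta,\qquad d-\langle g,y\rangle\le5\delta .$$
Lemma 3.4(a),(b), together with (4.5) and (4.7), now gives $\|\bar v_J\|+\|U_J\|_*\le C\delta^{1/m}$. Since $H_J\ge-2\delta$ and $t_J\ge1$, (4.6) yields $\langle\bar g,\bar y\rangle\le C\delta^{1/m}$.

Write $Q=\sum_s\alpha_s(y_s,G(y_s),\psi(y_s))$ as a convex combination. Then
$$\sum_s\alpha_sD_G(y_s,h^*)=d-\langle g,y\rangle+\langle\bar g,\bar y\rangle\le C\delta^{1/m}.$$
Apply Lemma 3.4(d) to the reduced part of $G$ at $h^*$, as in (3.1). It gives $D_G(y,h^*)\le C\delta^{1/m}$. □

Enlarge $\kappa$ so that it also bounds $\mathcal Q$. The second player has a much simpler response.

**Lemma 4.4.** *Let Assumption 4.1 hold with $\beta$ sufficiently small in terms of $m$. Given $P\in\mathcal P$ with $\|P\|\le\kappa$, one can find $Q\in\mathcal Q$ with $[P,Q]\ge0$ using $O(1)$ evaluations of $G$.*

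*Proof.* Let $P=(x,a,c)$. By Lemma 3.4, $\|h^*\|+\|G(h^*)\|_*\le C\beta^{1/m}$. Monotonicity of $A$ gives
$$c\ge\langle a,h^*\rangle-\langle G(h^*),x-h^*\rangle\ge-C\beta^{1/m}\ge-1/2$$
for small $\beta$.

If $\psi(x)\le1$, put $s=1$. Otherwise choose $s\in(0,1)$ with $1/2\le\psi(sx)\le1$. A grid of constant size contains such an $s$, because $s\mapsto\psi(sx)$ is $C$-Lipschitz on $[0,1]$. For $Q=(sx,G(sx),\psi(sx))$, (4.2) gives
$$[P,Q]=c-s\langle a,x\rangle+(1-s)\frac{\psi(sx)}{s}\ge(1-s)\Big(c+\frac{\psi(sx)}s\Big)\ge0.\qquad\square$$

Fix such a $\beta$, and then fix $\delta\in(0,1)$ with $\kappa\delta^{1/m}\le\beta/2$. Both depend only on $m$.

We can now state the method. Let $\Gamma\ge1$ bound the absolute values of the coefficients of $F$. Let $R\ge1$ and $\varepsilon\in(0,1)$, and put
$$L=\log(4n\Gamma R/\varepsilon),\qquad \lambda=\varepsilon/(2R),\qquad F_\lambda(x)=F(x)+\lambda x .$$
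Let $C_0$ be a sufficiently large integer depending only on $m$.

---

**Algorithm 2** A method for globally monotone complementarity problems

Set $x^0=0$, $\rho_0=(4n\Gamma R/\varepsilon)^{C_0}$ and $k=0$.

**while** $\rho_k>1/\rho_0$ **do**

1. Write $F_\lambda(x^k+h)=F_\lambda(x^k)+Kh+G_0(h)$ as in (3.1). Apply Theorem 3.6 to $(\beta/\rho_k)G_0$ to obtain $B$ and $\Lambda$. Define
$$G(h)=\frac{\beta}{\rho_k}B^{\mathrm T}G_0(Bh),\qquad A(h)=\frac{\beta}{\rho_k}B^{\mathrm T}\big(F_\lambda(x^k)+KBh+\mathcal N(x^k+Bh)\big).$$
Compute the symmetric coefficient tensors of $\psi$ in this basis.
2. Set $Q_1=(0,0,0)$. For $t=1,2,\dots$, do the following.
   - Use Lemma 2.3, with Algorithm 1 as the oracle, to find $P_t$ such that $[P_t,Q_s]\le-3\delta/4$ for all $s\le t$. If any call returns $P$ with $[P,Q]\ge-\delta$, go immediately to step 3 with that $Q=(y,g,d)$.
   - Use Lemma 2.3, with Lemma 4.4 as the oracle and the payoff negated, to find $Q_{t+1}$ such that $[P_s,Q_{t+1}]\ge-\delta/4$ for all $s\le t$.
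3. Set $x^{k+1}=x^k+By$ and $\rho_{k+1}=\rho_k/2$. Increase $k$ by one.

**end while**

Return $\max\{x^k,0\}$.

---

## 5 Convergence and complexity analysis

Assume that $F$ is globally monotone and that NCP$(F)$ has a solution $x^*$ with $|x^*|\le R$. Since $F_\lambda$ is strongly monotone, NCP$(F_\lambda)$ has a unique solution $x_\lambda$ [11]. Monotonicity gives $\langle x_\lambda,x_\lambda-x^*\rangle\le0$, and hence $|x_\lambda|\le R$.

We call a run of Algorithm 1 *successful* if the conclusion of Theorem 4.3 holds.

**Theorem 5.1.** *Suppose that $D_{F_\lambda}(x^k,x_\lambda)\le\rho_k$ and that the runs of Algorithm 1 in phase $k$ are successful. Then the phase uses $O(1)$ such runs and $O(1)$ further evaluations of $G$, and*
$$D_{F_\lambda}(x^{k+1},x_\lambda)\le\rho_{k+1}.$$

*Proof.* Put $h^*=B^{-1}(x_\lambda-x^k)$. Then $-G(h^*)\in A(h^*)$, and
$$\psi(h^*)=(\beta/\rho_k)D_{F_\lambda}(x^k,x_\lambda)\le\beta .$$
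The induced norm transforms with the basis. So Theorem 3.6 supplies the rest of Assumption 4.1.

All triples produced in step 2 have norm at most $\kappa$. For $s<t$, they satisfy
$$[P_s,Q_t]-[P_t,Q_s]\ge\delta/2 .$$
By Theorem 3.7, there are $O(1)$ rounds, and by Lemma 2.3 each round makes $O(1)$ calls. Thus step 3 is reached. By (4.4),
$$D_{F_\lambda}(x^k+By,x_\lambda)=(\rho_k/\beta)D_G(y,h^*)\le\rho_k/2.\qquad\square$$

It remains to implement (4.3).

**Lemma 5.2.** *Suppose that $D_{F_\lambda}(x^k,x_\lambda)\le\rho_k$ and $N\le\exp(O(L))$. Then $\Lambda^2=O(L)$ in phase $k$. Given $\nabla\psi(v_i)$, step 2 of Algorithm 1 costs $O(n^{2.88}L)$ operations.*

*Proof.* Call a quantity *moderate* if it is at most $\exp(O(L))$. The numbers $\rho_k$, $1/\rho_k$ and $1/\lambda$ are moderate. So is $|x^k|\le R+\sqrt{\rho_k/\lambda}$, and so are the coefficients of $G_0$ and $K$. Hence the number $\tau_0$ in Theorem 3.6 is moderate, and $\Lambda^2=O(L)$.

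The norm of $B$ is moderate by Theorem 3.6. The norm of $B^{-1}$ is moderate by (3.2), because the unit ball of the induced norm contains a Euclidean ball of radius $\exp(-O(L))$. Finally, $|y|\le\Lambda$, and $|g|+|\nabla\psi(v_i)|\le C\sqrt n$ by (4.1).

In the variable $z=x^k+B(y+r_i)$, inclusion (4.3) is the LCP
$$0\le z\ \perp\ Mz+b+B^{-\mathrm T}\eta_i\ge0,\qquad M=\frac\beta{\rho_k}K+\Lambda^{-2}(BB^{\mathrm T})^{-1}.$$
Here $M$ and $b$ are moderate, and the symmetric part of $M$ dominates $\exp(-O(L))I$. The solution $z^*$ for $\eta_i=0$ therefore satisfies $0\le z^*\le R'e$ for a known moderate $R'\ge1$.

We apply Lemma 2.4 to the usual artificial problem
$$w=Mz+b+z_0e,\qquad w_0=(n+1)R'-\langle e,z\rangle,$$
whose matrix is positive semidefinite. The point $z=R'e$ has $w_0=R'$, and it satisfies the centrality condition when $z_0$ is a sufficiently large moderate number. For any prescribed $\eta=\exp(-O(L))$, we reach complementarity gap $\eta$ after $O(\sqrt n\,L)$ linear systems.

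The point $(z^*,0)$ solves the artificial problem with $w_0^*\ge1$. Monotonicity then gives $z_0\le z_0w_0^*\le\eta$. For each $j$, replace the smaller of $z_j$ and $w_j$ by zero. This changes each vector by at most $\sqrt\eta$. We obtain an exact solution of the LCP in which $b$ is perturbed by at most $(1+|M|)\sqrt\eta+\sqrt n\,\eta$, where $|M|$ is the operator norm. A small enough $\eta=\exp(-O(L))$ gives $|\eta_i|\le1/N$. □

We now prove the main result.

**Theorem 5.3.** *Fix $m\ge4$. Let $F$ be a polynomial map of degree at most $m-1$ that is monotone on $\mathbb R^n$ and has coefficients at most $\Gamma\ge1$ in absolute value. Suppose that NCP$(F)$ has a solution of norm at most a given $R\ge1$. Let $\varepsilon\in(0,1)$ and $L=\log(4n\Gamma R/\varepsilon)$. With probability at least $2/3$, Algorithm 2 returns an $\varepsilon$-solution within*
$$O\big(\mathsf M(n)\,L+n^mL^4\big)$$
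*real operations.*

*Proof.* For large $C_0$, we have $D_{F_\lambda}(0,x_\lambda)\le\rho_0$. There are $O(L)$ phases. By Theorem 5.1, there are $O(L)$ runs of Algorithm 1 as long as they are all successful. Take $\pi=1/(CL)$ with $C$ large. Theorem 4.3 applies conditionally on the past, so all runs are successful with probability at least $2/3$. Assume this event.

At termination, $\lambda|x^k-x_\lambda|^2\le1/\rho_0$. Taking the positive part does not increase the distance to $x_\lambda$. The residual $\min\{x,F(x)\}$ has norm at most $\lambda R=\varepsilon/2$ at $x_\lambda$. On the ball of radius $R+1$, it is Lipschitz with constant $(4n\Gamma R)^{O(1)}$. Hence the output is an $\varepsilon$-solution when $C_0$ is large.

In each phase, the Taylor expansion at $x^k$ costs $O(n^m)$, and finding $B$ costs $O(n^mL)$. The change of basis costs $O(\mathsf M(n))$. The evaluations of $G$ cost $O(n^m)$.

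Since $\Lambda^2=O(L)$, each run of Algorithm 1 has $N=O(nL^2)$ steps. Write $\psi(v)=\sum_l\hat T_l[v,\dots,v]$ with symmetric tensors $\hat T_l$ in the new basis. We maintain the contractions $\hat T_l[v_i,\cdot,\dots,\cdot]$, which have order $l-1$. Only one coordinate of $v_i$ changes in a step, so the update adds a multiple of one slice of $\hat T_l$. This costs $O(n^{l-1})$. Further contractions give $\nabla\psi(v_i)$ and $\psi(v_i)$ in $O(n^{m-1})$ operations.

By Lemma 5.2, the $O(nL^3)$ steps together cost $O(n^mL^3+n^{3.88}L^4)$. Since $m\ge4$, the stated bound follows. □

The output can be checked with one evaluation of $F$. Stopping at the stated budget and repeating therefore makes the failure probability exponentially small.

**Corollary 5.4.** *Fix an even $m\ge4$, and let $\mathcal A$ be strictly positive semidefinite on $\mathbb R^n$. Suppose that TCP$(\mathcal A,q)$ has a solution of norm at most a given $R\ge1$. Then an $\varepsilon$-solution can be found, with probability at least $2/3$, in $O(n^{m+\omega_m}L^4)$ real operations, where*
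$$\omega_m\le0.2\ \text{ for all }m,\qquad \omega_6\le0.16,\qquad \omega_m\to0\ \text{ as }m\to\infty .$$
*If the matrix multiplication exponent is two, the cost is $n^{m+o(1)}L^4$.*

*Proof.* Let $\omega(1,1,k)$ be the exponent for multiplying an $n\times n$ matrix by an $n\times n^k$ matrix. Splitting into blocks shows that $\omega(1,1,k)-k$ is nonincreasing, and that it equals $1$ for $k\ge1$ if the square exponent is two. Furthermore, $\omega(1,1,3)<4.2$ and $\omega(1,1,5)<6.16$ by [15], and $\omega(1,1,k)-k\to1$ by [18]. Apply Theorem 5.3. □

**Remark 5.5.** The term $n^m$ is unavoidable. For even $m$, consider
$$F_0(x)=|x|^{m-2}x-n^{(m-2)/2}e .$$
For small $\varepsilon$, its $\varepsilon$-solutions lie within $2\varepsilon$ of $e$. Since $JF_0(x)\succeq|x|^{m-2}I$, adding $1/m$ to any one entry of the tensor preserves global monotonicity and coercivity. It also changes the residual near $e$ by about $1/m$. For a small constant $\varepsilon$, an algorithm must therefore detect the change, and so it must read $\Omega(n^m)$ entries.

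**Remark 5.6.** Theorem 5.3 allows terms of all degrees up to $m-1$. It thus applies to the optimality system of
$$\min\{f(x):Ex\ge b,\ x\ge0\},$$
where $f$ is a polynomial of degree at most $m$ that is convex on $\mathbb R^n$, and $E$ has $O(n)$ rows. Indeed, the map $(x,y)\mapsto(\nabla f(x)-E^{\mathrm T}y,\,Ex-b)$ is globally monotone. In this case $R$ bounds a primal-dual solution.

## 6 Conclusions

For fixed order $m\ge4$, a solvable dense complementarity problem with a globally monotone polynomial map can be solved to high accuracy, given a solution bound, with logarithmically many changes of basis and nearly linear additional work. The cost depends only logarithmically on the coefficients, the solution bound and the accuracy.

The result is a complexity bound in real arithmetic. We have not analyzed rounding errors or performed numerical experiments, and the use of Ramsey's theorem makes the dependence on $m$ very large. We have also not covered tensors that are monotone only on $\mathbb R^n_+$, where Lemma 3.2 fails by Example 3.3. Whether the same running time is possible for that larger class remains open.
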